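# A SHORT CONVERGENCE PROOF FOR MULTI-TARGET BAYESIAN OPTIMIZATION, WITH A NECESSARY CORRECTION

Claude

*Autonomous unpublished manuscript*

Multi-target Bayesian optimization looks for many designs along one sequence of experiments. Yang, Ji and Deng (2021) state that their algorithm converges, from any pilot design, when the two modeled responses lie in the reproducing kernel Hilbert space of a Gaussian kernel. We show that this statement is false, already for one target on an interval. The cause is the upper bound that the algorithm maximizes in place of the expected improvement. We then recenter that bound at the predicted responses, keeping a closed form and the original maximum likelihood surrogate. A short, self-contained argument shows that, under the original hypotheses, every target then either meets its tolerance or is optimized in the limit. The same argument covers the exact expected improvement, provided that Bull's variance estimate is used.

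*Keywords and phrases:* Multi-target design, Bayesian optimization, expected improvement, Gaussian process, counterexample.

## 1. Introduction.

A metamaterial is assembled from many small cells, each of which must produce a prescribed electromagnetic response. Simulating a cell is expensive, so one would like every simulation to serve all prescriptions at once. Yang, Ji and Deng (2021), hereafter YJD, observe that the distance from a response curve to any constant target is determined by the mean and the log-variance of the curve. Their algorithm $BO_{syn}$ fits a Gaussian process to each of these two quantities and maximizes an upper bound on the expected improvement, averaged over the targets. Their Theorem 1 asserts that the total loss tends to zero.

The closest earlier theory concerns a single objective. Vazquez and Bect (2010) prove convergence of expected improvement under a fixed prior of finite smoothness. Bull (2011) obtains rates and allows estimated parameters. He also shows that, for kernels of finite smoothness, the maximum likelihood variance can prevent convergence, and he proposes a larger estimate that restores it. For the Gaussian kernel, Yarotsky (2013) gives infinitely differentiable objectives on which expected improvement fails. Astudillo and Frazier (2019) prove consistency for composite objectives under fixed parameters and a no-empty-ball condition. These results concern the expected improvement itself, and do not transfer to an upper bound on it.

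In this paper, we show that the theorem of YJD cannot be proved as stated, because it is false (Theorem 1). We then prove its conclusion, under its hypotheses, after one change to the acquisition function (Theorem 2(a)). We also prove it for the exact expected improvement with Bull's variance (Theorem 2(b)). As in YJD's own proof, convergence of the loss to zero refers to runs in which no target is abandoned before reaching its optimum. Our argument compares two bounds. The acquisition values at the queried points have a finite sum, whereas a target bounded away from its optimum would offer at least a constant times $1/n$ at step $n$. The proof uses no earlier convergence theorem and no formula for the acquisition function or its derivatives.

Section 2 describes the surrogate models and bounds their errors. Section 3 presents the algorithm, the counterexample and the corrected theorem. Section 4 concludes, and the Appendix contains all proofs.

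## 2. Surrogate models and their errors.

### 2.1. The responses.

Let $\Omega\subset\mathbb R^d$ be compact, and let $e,v:\Omega\to\mathbb R$ be the mean and log-variance responses. For targets $z_1,\dots,z_K$, we wish to minimize each of
$$
d_k(x)=q_e(e(x))+q_v(v(x)),\qquad q_e(a)=(a-z_k)^2,\quad q_v(a)=\exp(a).
$$
We suppress the dependence of $q_e$ on $k$. Both $q_e$ and $q_v$ are convex. The letter $y$ stands for either $e$ or $v$.

The kernel is $\mathcal K_\phi(x,x')=\exp\{-\sum_j\phi_j(x_j-x_j')^2\}$, where $\phi\in D=\prod_j[\phi_j^l,\phi_j^u]\subset(0,\infty)^d$. Let $\mathcal H_\phi$ be its reproducing kernel Hilbert space on $\Omega$, and let $\mathcal H=\mathcal H_{\phi^l}$ be the smallest of these spaces. Throughout, we make the assumption of YJD:
$$
e,v\in\mathcal H,\qquad \|e\|_{\mathcal H},\ \|v\|_{\mathcal H}\le B. \tag{2.1}
$$
The positive constants $C$ and $c$ may change from line to line. They depend only on $\Omega$, $D$, $B$ and the targets.

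### 2.2. Gaussian process surrogates.

Suppose that $\mathcal X_n=\{x_1,\dots,x_n\}$ has $m\le n$ distinct points. Repeated points are counted once. Choose $\phi\in D$ by maximum likelihood or by any other rule, separately for each $y$ and $n$. Let $\mathbf y$ be the vector of observations, $R$ their correlation matrix, and $\rho$ the vector of their correlations with $x$. Put
$$
\hat\mu=\frac{\mathbf 1^TR^{-1}\mathbf y}{\mathbf 1^TR^{-1}\mathbf 1},\qquad
S=(\mathbf y-\hat\mu\mathbf 1)^TR^{-1}(\mathbf y-\hat\mu\mathbf 1),\qquad
\hat y(x)=\hat\mu+\rho^TR^{-1}(\mathbf y-\hat\mu\mathbf 1),
$$
$$
p^2(x)=1-\rho^TR^{-1}\rho,\qquad
t^2(x)=p^2(x)+\frac{(1-\mathbf 1^TR^{-1}\rho)^2}{\mathbf 1^TR^{-1}\mathbf 1}.
$$
If all observed values coincide, then $S=0$ and the likelihood has no maximizer. In that case we set $S=1$.

The surrogate for $y(x)$ is $Y_y=\hat y(x)+\hat s_y(x)Z_y$, where $Z_e$ and $Z_v$ are independent standard normal variables. We consider two variances:
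$$
\hat s_y^2=Sp^2/m\quad(\textit{ML variance}),\qquad\qquad
\hat s_y^2=St^2\quad(\textit{robust variance}).
$$
The first is that of YJD, and the second is that of Bull (2011).

### 2.3. Two error estimates.

Let $\tau_n(x)$ denote $t(x)$ computed with $\phi=\phi^u$.

**Proposition 1.** *Assume (2.1).*

(i) *For either variance and all $x\in\Omega$,*
$$
|\hat y(x)-y(x)|+\hat s_y(x)\le C\tau_n(x),\qquad \tau_n(x)\le C\operatorname{dist}(x,\mathcal X_n),
$$
$$
|q_y(\hat y(x))-q_y(y(x))|+\mathbb E|q_y(Y_y)-q_y(y(x))|\le C\tau_n(x). \tag{2.2}
$$

(ii) *For each sequence of design points there is $U<\infty$ with the following property. For all $n$ and $x$, we have $|\hat y(x)-y(x)|\le U\hat s_y(x)$ under the robust variance, and $|\hat y(x)-y(x)|\le Un\,\hat s_y(x)$ under the ML variance.*

**Proposition 2.** *Every sequence in $\Omega$ satisfies $\sum_n\tau_n(x_{n+1})<\infty$.*

Apart from the last bound in (ii), Proposition 1 follows the estimates of Bull (2011). That last bound rests on an inequality of Vybíral (2020). Iwazaki (2025) proves the analogue of Proposition 2 for $p$ by means of information gain. We use instead a determinant argument of the kind familiar from greedy approximation [DeVore, Petrova and Wojtaszczyk (2013)]. Appendix A proves all of this from the definitions.

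## 3. Bayesian optimization with synergic design.

### 3.1. Three acquisition functions.

Let $x^*_{k,n}$ minimize $d_k$ on $\mathcal X_n$, and let $d^*_{k,n}=d_k(x^*_{k,n})$. Write $a_+=\max(a,0)$. The expected improvement for target $k$ is
$$
I_k(x)=\mathbb E\big[d^*_{k,n}-q_e(Y_e)-q_v(Y_v)\big]_+ .
$$
To obtain a closed form, YJD replace it by the upper bound
$$
\tilde I_k(x)=\sum_{y\in\{e,v\}}\mathbb E\big[q_y(y(x^*_{k,n}))-q_y(Y_y)\big]_+ .
$$
This bound rewards a decrease in one summand of $d_k$ even if the other summand increases by more. It can therefore be positive at a point that has already been evaluated.

We split the improvement at the predicted responses instead:
$$
J_k(x)=\big[d^*_{k,n}-q_e(\hat e(x))-q_v(\hat v(x))\big]_+
+\sum_{y\in\{e,v\}}\mathbb E\big[q_y(\hat y(x))-q_y(Y_y)\big]_+ . \tag{3.1}
$$
Subadditivity of $a\mapsto a_+$ gives $I_k\le J_k$, and $J_k$ vanishes on $\mathcal X_n$. It consists of a predicted gain and a bonus for uncertainty, much like a confidence bound rule [Srinivas et al. (2010)].

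A closed form is still available, although our proofs do not need it. With $\Delta=|\hat e(x)-z_k|$ and $\Phi$ the standard normal distribution function, the two expectations in (3.1) are, for $x\notin\mathcal X_n$,
$$
\sqrt{2/\pi}\,\Delta\hat s_e-\hat s_e^2\{\Phi(2\Delta/\hat s_e)-\tfrac12\}
\quad\text{and}\quad
\exp(\hat v)\{\tfrac12-\exp(\hat s_v^2/2)\Phi(-\hat s_v)\}.
$$

### 3.2. The algorithm.

Let $A_k$ be one of $I_k$, $\tilde I_k$ and $J_k$. Start from a nonempty pilot set $\mathcal X_{n_0}$ and tolerances $\varepsilon_k\ge0$. Target $k$ is *pending* while $d^*_{k,n}>\varepsilon_k$, and is *retired* afterwards. With $\mathcal L_p$ the set of pending targets, the next query is any point
$$
x_{n+1}\in\arg\max_{x\in\Omega}\frac1{|\mathcal L_p|}\sum_{k\in\mathcal L_p}A_k(x). \tag{3.2}
$$
A maximizer exists by continuity. The algorithm stops when $\mathcal L_p$ is empty, and its output is then held fixed. The loss is
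$$
L_n=\sum_{k=1}^K\big(d^*_{k,n}-\min_\Omega d_k\big).
$$

The algorithm $BO_{syn}$ uses $A_k=\tilde I_k$ and the ML variance. YJD assert that (2.1) implies $L_n\to0$ for every pilot set. A large tolerance could stop the algorithm at the pilot stage, so this assertion must be read with no target retired prematurely. Their proof accordingly takes all targets to be pending.

### 3.3. Failure of the original algorithm.

The assertion fails for every tolerance.

**Theorem 1.** *Assume (2.1) and $K=1$. Suppose that $d_1$ has a unique minimizer $X^*$, and that $X^*$ does not minimize both $(e-z_1)^2$ and $v$. Then there is $h>0$ with the following property. If the pilot set omits $X^*$ and comes within distance $h$ of every point of $\Omega$, the algorithm with $A_1=\tilde I_1$ has $\inf_nL_n>0$. This holds for either variance, every tolerance and all choices of $\phi\in D$.*

For an explicit example, take
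$$
\Omega=[0,1],\qquad z_1=0,\qquad e=g,\qquad v=-g,\qquad g(x)=\exp(-\phi^lx^2).
$$
Since $g=\mathcal K_{\phi^l}(\cdot,0)$, assumption (2.1) holds. The function $d_1=g^2+\exp(-g)$ is strictly convex in $g$, and $g$ is strictly decreasing, so $X^*$ is unique. But $e^2$ is minimized only at $1$, and $v$ only at $0$. A random Latin hypercube design with $n_0\ge1/h$ points meets the condition on the pilot set almost surely. Hence $BO_{syn}$ fails with probability one under the initialization that YJD recommend.

The error is in Step 1 of their Appendix B, which claims that the maximum of $\tilde I$ tends to zero. That step passes from the vanishing improvement in $d_k$ to a vanishing improvement in each of its two summands. In the example, the maximum stays bounded away from zero. The proof of Theorem 1 is in Appendix B below.

### 3.4. Convergence of the corrected algorithm.

**Theorem 2.** *Assume (2.1). Run the algorithm from any pilot set, with any choices of $\phi\in D$, using either*

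(a) *$A_k=J_k$, with the ML or the robust variance; or*

(b) *$A_k=I_k$, with the robust variance.*

*Then each target $k$ is either retired after finitely many steps or satisfies $d^*_{k,n}\to\min_\Omega d_k$. In particular, if $\varepsilon_k\le\min_\Omega d_k$ for all $k$, for instance if all tolerances are zero, then*
$$
\lim_{n\to\infty}L_n=0.
$$
*If $\varepsilon_k>\min_\Omega d_k$ for all $k$, the algorithm stops after finitely many steps.*

Part (a) with the ML variance is the statement of YJD with $\tilde I_k$ replaced by $J_k$. The proof, in Appendix C, follows the two-step plan of Vazquez and Bect (2010) and Bull (2011): bound the acquisition function from above at the queries, and from below at an optimum.

One might hope to repair the theorem just by using $I_k$ in place of $\tilde I_k$. On a general compact set this is not enough, so the variance in (b) cannot be replaced by the ML variance.

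**Proposition 3.** *Let $\Omega\subset\mathbb R^3$ consist of the square $[0,1]^2\times\{0\}$ and the points $(0,0,\pm1)$ and $(0,0,2)$. For every $D$, there are $e,v\in\mathcal H$, a target and a pilot set for which the algorithm with $A_1=I_1$ and the ML variance has $\inf_nL_n>0$.*

The construction, in Appendix D, adapts to the Gaussian kernel the plateau idea behind Theorem 3 of Bull (2011). It is not used in the proof of Theorem 2.

## 4. Conclusions.

The following table records whether (2.1) guarantees $L_n\to0$ for all compact $\Omega$ and all pilot sets, when the tolerances are zero.

| Acquisition function | ML variance | Robust variance |
|---|---|---|
| Original bound $\tilde I_k$ | no (Theorem 1) | no (Theorem 1) |
| Expected improvement $I_k$ | no (Proposition 3) | yes (Theorem 2(b)) |
| Recentered bound $J_k$ | yes (Theorem 2(a)) | yes (Theorem 2(a)) |

We have not decided whether $I_k$ with the ML variance converges when $\Omega$ is a box. Nor have we tested $J_k$ numerically. Our counterexamples concern the limiting loss and do not contradict the simulations reported by YJD.

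## APPENDIX

### Appendix A. Proofs of Propositions 1 and 2.

Write $k_x=\mathcal K_\phi(\cdot,x)$. Minimize $\|k_x-\sum_i\lambda_ik_{x_i}\|^2=1-2\lambda^T\rho+\lambda^TR\lambda$ over $\lambda$. Without constraints, the minimum is $p^2(x)$, attained at $R^{-1}\rho$. Under the constraint $\sum_i\lambda_i=1$, a Lagrange multiplier shows that the minimum is $t^2(x)$ and that the minimizer satisfies $\lambda^T\mathbf y=\hat y(x)$. Thus $t(x)$ is the distance from $k_x$ to the affine hull of the $k_{x_i}$.

**Proof of Proposition 1.** (i) For finitely many points $u_i\in\Omega$ and real weights $\lambda_i$, put
$$
N_\phi^2=\sum_{i,j}\lambda_i\lambda_j\mathcal K_\phi(u_i,u_j)
=\int\Big|\sum_j\lambda_j\exp(\mathrm i\,\omega^Tu_j)\Big|^2g_\phi(\omega)\,d\omega ,
$$
where $g_\phi$ is the $N(0,2\operatorname{diag}\phi)$ density. Let $\kappa=\prod_j(\phi_j^u/\phi_j^l)^{1/4}$. If $\phi\le\phi'$ coordinatewise in $D$, then $g_\phi\le\kappa^2g_{\phi'}$. With the reproducing property, this gives
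$$
\Big|\sum_i\lambda_iy(u_i)\Big|\le BN_{\phi^l}\le\kappa BN_\phi,\qquad N_\phi\le\kappa N_{\phi^u}. \tag{A.1}
$$
Consequently $|\hat y-y|\le\kappa Bt$ and $p\le t\le\kappa\tau_n$. Taking $\lambda=R^{-1}\mathbf y$ in (A.1) gives $\mathbf y^TR^{-1}\mathbf y\le\kappa^2B^2$. Since $\hat\mu$ minimizes the quadratic form defining $S$, we get $S\le\max(1,\kappa^2B^2)$, and so $\hat s_y\le C\tau_n$. Also,
$$
\tau_n^2(x)\le\min_i\{2-2\mathcal K_{\phi^u}(x,x_i)\}\le C\operatorname{dist}(x,\mathcal X_n)^2 .
$$

Finally, $|y(x)|\le B$, $\tau_n\le\sqrt2$ and $|q_y'(a)|\le C\exp|a|$. The mean value theorem gives $|q_y(Y_y)-q_y(y(x))|\le C\tau_n(x)\exp(C|Z_y|)$. Setting $Z_y=0$ bounds the first term of (2.2), and taking expectations bounds the second.

(ii) We have $S=1$ until two different values $y(x_i)$ and $y(x_j)$ have been observed. From then on, the Cauchy–Schwarz inequality gives
$$
\{y(x_i)-y(x_j)\}^2\le\{2-2\mathcal K_\phi(x_i,x_j)\}S\le2S.
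$$
So $S$ is bounded away from zero along the sequence. Together with $|\hat y-y|\le\kappa Bt$, this settles the robust case.

For the ML case, it suffices to show $t^2\le3mp^2$. Take $\ell$ points $u_i$ with weights $\lambda_i$. Let $M$ be their correlation matrix for the parameter $\phi/2$, and let $T=M^{1/2}\operatorname{diag}(\lambda)M^{1/2}$. Since $T$ is symmetric and $\mathcal K_\phi=\mathcal K_{\phi/2}^2$,
$$
\Big(\sum_i\lambda_i\Big)^2=(\operatorname{tr}T)^2\le\ell\operatorname{tr}(T^2)=\ell N_\phi^2 .
$$
This is Vybíral's inequality. Apply it with weight $1$ at $x$ and weights $-R^{-1}\rho$ at the design points, to get $(1-\mathbf 1^TR^{-1}\rho)^2\le(m+1)p^2$. Moreover, $1\le R_{11}\,\mathbf 1^TR^{-1}\mathbf 1=\mathbf 1^TR^{-1}\mathbf 1$ by Cauchy–Schwarz. Hence $t^2\le(m+2)p^2\le3mp^2$. ∎

**Proof of Proposition 2.** Expanding $\exp(2\phi_jx_jx_j')$ in its power series gives the standard representation [Steinwart, Hush and Scovel (2006)]
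$$
\mathcal K_\phi(x,x')=\sum_{\alpha\in\mathbb N_0^d}\psi_\alpha(x)\psi_\alpha(x'),\qquad
\psi_\alpha(x)=\sqrt{(2\phi)^\alpha/\alpha!}\;x^\alpha\,\mathcal K_\phi(x,0). \tag{A.2}
$$
Take $\phi=\phi^u$ and $b_\alpha=2\sup_\Omega|\psi_\alpha|$. Because of the factorials, $G=\sum_\alpha b_\alpha^{1/3}$ is finite. The vectors $w_n=(\psi_\alpha(x_n)-\psi_\alpha(x_1))_\alpha\in\ell^2$ have coordinates bounded by $b_\alpha$, and $\tau_n(x_{n+1})$ is the distance from $w_{n+1}$ to the span of $w_1,\dots,w_n$.

Choose any $r$ distinct indices $n$. The product of the corresponding distances is at most the volume spanned by the corresponding vectors $w_{n+1}$. By the Cauchy–Binet formula, this volume is at most the sum of the absolute values of the $r\times r$ minors. It is therefore at most
$$
r!\sum_{|\Lambda|=r}\prod_{\alpha\in\Lambda}b_\alpha
\le r!\Big(\sum_{|\Lambda|=r}\prod_{\alpha\in\Lambda}b_\alpha^{1/3}\Big)^3
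\le\frac{G^{3r}}{(r!)^2}\le\Big(\frac{9G^3}{r^2}\Big)^r ,
$$
where $\Lambda$ runs over sets of $r$ multi-indices. So in any partial sum of the series, the $r$th largest term is at most $9G^3/r^2$. ∎

### Appendix B. Proof of Theorem 1.

Define the continuous function
$$
F(x)=\sum_{y\in\{e,v\}}\big[q_y(y(X^*))-q_y(y(x))\big]_+ .
$$
Then $F(X^*)=0$, and by hypothesis $\max F=4\eta$ for some $\eta>0$. Choose an open neighborhood $W$ of $X^*$ in $\Omega$ on which $F<\eta$. By Proposition 1(i), at every step,
$$
\sup_\Omega|\tilde I_1-F|\le\sum_{y\in\{e,v\}}\big|q_y(y(x^*_{1,n}))-q_y(y(X^*))\big|+Ch. \tag{A.3}
$$
The point $x^*_{1,n}$ is at least as good as a pilot point within distance $h$ of $X^*$. By compactness and uniqueness of the minimizer, $x^*_{1,n}\to X^*$ as $h\to0$, uniformly in $n$ and in the design. Fix $h$ so small that the right side of (A.3) is always at most $\eta$.

Then $\tilde I_1<2\eta$ on $W$, while $\max\tilde I_1\ge3\eta$. Thus no query falls in $W$. All design points lie in the compact set $\mathcal X_{n_0}\cup(\Omega\setminus W)$, which omits $X^*$. The minimum of $d_1$ on this set exceeds $d_1(X^*)$. ∎

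### Appendix C. Proof of Theorem 2.

Suppose that target $k$ is never retired and that $d^*_{k,n}$ does not tend to $\min d_k$. Fix a minimizer $X$ of $d_k$. Since $d^*_{k,n}$ is nonincreasing, there is $\eta>0$ with
$$
d^*_{k,n}\ge d_k(X)+3\eta\qquad\text{for all }n\ge n_0. \tag{A.4}
$$
We show that the sum of $A_k(X)$ over all steps $n$ is both finite and infinite.

**Step 1: the sum is finite.** For each target $j$, (2.2) and (3.1) give
$$
J_j(x_{n+1})\le\big[d^*_{j,n}-d_j(x_{n+1})\big]_++C\tau_n(x_{n+1})
=d^*_{j,n}-d^*_{j,n+1}+C\tau_n(x_{n+1}).
$$
Since $0\le A_j\le J_j$ and $k$ is pending, (3.2) implies
$$
A_k(X)\le\sum_{j\in\mathcal L_p}A_j(X)\le\sum_{j\in\mathcal L_p}A_j(x_{n+1})
\le L_n-L_{n+1}+CK\tau_n(x_{n+1}).
$$
The right side is summable, by telescoping and Proposition 2.

**Step 2: the sum is infinite.** All functions are now evaluated at $X$. Choose $\delta>0$ such that $|a-y|\le\delta$ implies $q_y(a)<q_y(y)+\eta$, for both responses. By Proposition 1, $\hat s_y\le C$, and we can write $y=\hat y+u_y\hat s_y$ with $|u_y|\le Un$. In case (b) we have $|u_y|\le U$. Let $\varphi$ be the standard normal density.

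*Case (a).* By (A.4), one of the three numbers
$$
d^*_{k,n}-q_e(\hat e)-q_v(\hat v),\qquad q_e(\hat e)-q_e(e),\qquad q_v(\hat v)-q_v(v)
$$
is at least $\eta$. If it is the first, then $J_k(X)\ge\eta$. Otherwise $q_y(\hat y)-q_y(y)\ge\eta$ for some $y$. Then $|\hat y-y|>\delta$, so $|u_y|\ge\delta/C$. When $Z_y=\theta u_y$ with $0\le\theta\le1$, we have $Y_y=(1-\theta)\hat y+\theta y$, and convexity gives $q_y(\hat y)-q_y(Y_y)\ge\theta\eta$. Hence
$$
J_k(X)\ge\frac{\eta}{|u_y|}\int_0^{|u_y|}\zeta\varphi(\zeta)\,d\zeta
\ge\frac{\eta}{Un}\int_0^{\delta/C}\zeta\varphi(\zeta)\,d\zeta .
$$

*Case (b).* If $|Z_y-u_y|\le\delta/C$ for both responses, then $|Y_y-y|\le\delta$ for both. By (A.4), the improvement is then at least $\eta$. Hence
$$
I_k(X)\ge\eta\big\{(2\delta/C)\,\varphi(U+\delta/C)\big\}^2 .
$$

In both cases $A_k(X)$ is at least a fixed positive multiple of $1/n$, which contradicts Step 1. This proves the first assertion. The other two follow from it and the definition of retirement. ∎

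Case (b) needs neither Proposition 2 nor Vybíral's inequality. There it is enough that $\tau_n(x_{n+1})\to0$, and this holds because $\operatorname{dist}(x_{n+1},\mathcal X_n)\to0$ for any sequence in a compact set.

### Appendix D. Proof of Proposition 3.

Let $Q$ be the square, $a=(0,0,1)$, $b=(0,0,2)$ and $z=z_1=\frac14\exp(-\phi_3^u)$. Set $v=0$ and
$$
e=0\text{ on }Q,\qquad e(\pm a)=\pm1,\qquad e(b)=z.
$$
On $\Omega$, the function $e$ is a cubic polynomial in the third coordinate times $\mathcal K_{\phi^l}(\cdot,0)$. So $e\in\mathcal H$ by (A.2).

Consider any design of $m\ge3$ distinct points, consisting of $\pm a$ and points of $Q$. Its best value is $1+z^2$, whereas $\min d_1=d_1(b)=1$. The design is symmetric in the third coordinate and the data are odd, so $\hat\mu=0$. By uniqueness of the kernel interpolant,
$$
\hat e=\frac{k_a-k_{-a}}{1-\mathcal K_\phi(a,-a)}.
$$
Thus $\hat e=0$ on $Q$ and $\hat e(b)\ge\exp(-\phi_3)\ge4z$. Also $\hat v=0$, and both variances are at most $C/m$.

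An improvement at $b$ requires $|Y_e-\hat e(b)|\ge z$ or $\exp(Y_v)\le1-3z^2$. Gaussian tail bounds therefore give
$$
I_1(b)\le C\exp(-cm). \tag{A.5}
$$
At $x\in Q$, the improvement is at least $zY_e$ on the event $\{Y_v\le0,\ 0\le Y_e\le z\}$. For the response $e$, the observations at $\pm a$ force $S\ge2$. Hence $I_1(x)\ge c\,\hat s_e(x)\ge c\,p(x)/\sqrt m$, with $p$ computed from the parameter $\phi$ used for $e$.

It remains to bound $\max_Qp$ from below. Let $r=\lceil\sqrt m\rceil$. Since $(r+1)^2>m$, some nonzero polynomial $P$ in the first two coordinates, of degree at most $r$ in each, vanishes on the design. Normalize it so that its largest coefficient has absolute value one, and put $f=P\,\mathcal K_\phi(\cdot,0)$.

By (A.2), $\|f\|_{\mathcal H_\phi}\le(r+1)C^rr!$. Lagrange interpolation on the grid $\{0,1/r,\dots,1\}^2$ gives $1\le(r+1)^2(2r)^{2r}\max_Q|P|$. Because $f$ vanishes on the design, $|f(x)|\le\|f\|_{\mathcal H_\phi}\,p(x)$. Since $\mathcal K_\phi(\cdot,0)\ge c$ on $Q$, it follows that $\max_Qp\ge r^{-Cr}$, and so
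$$
\max_QI_1\ge\exp(-C\sqrt m\log m).
$$
This exceeds the bound (A.5) for all $m\ge m_0$, where $m_0$ does not depend on the design. Start from such a design with $m_0$ points. By induction $b$ is never queried, and $L_n=z^2$ for all $n$. ∎

## REFERENCES

Astudillo, R. and Frazier, P. I. (2019). Bayesian optimization of composite functions. *Proceedings of the 36th International Conference on Machine Learning*. arXiv:1906.01537.

Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.* **12** 2879–2904.

DeVore, R., Petrova, G. and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* **37** 455–466.

Iwazaki, S. (2025). Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. *Advances in Neural Information Processing Systems*. arXiv:2502.19006.

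Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *Proceedings of the 27th International Conference on Machine Learning*.

Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* **52** 4635–4643.

Vazquez, E. and Bect, J. (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference* **140** 3088–3095.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math.* **368** 107140.

Yang, Y., Ji, C. and Deng, K. (2021). Rapid design of metamaterials via multitarget Bayesian optimization. *Ann. Appl. Stat.* **15** 768–796.

Yarotsky, D. (2013). Examples of inconsistency in optimization by expected improvement. *J. Global Optim.* **56** 1773–1790.
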